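# A Short Convergence Proof for the Nonmonotone SQP Algorithm of He, Diao and Gao

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems for the nonmonotone SQP algorithm of He, Diao and Gao, under their assumptions. For continuously differentiable data, every limit point is a Kuhn-Tucker point, provided that the subproblems are feasible, the iterates are bounded, the Hessian approximations are bounded and uniformly positive definite, and the penalty parameter exceeds the supremum of the absolute values of the multipliers. Suppose also that the data are twice continuously differentiable, that one limit point satisfies linear independence, strict complementarity and second order sufficiency, and that a projected Dennis-Moré condition holds. Then the unit stepsize is eventually taken, convergence is Q-superlinear, and only finitely many second order corrections are computed. One expansion of the merit function proves both the first and the last of these facts.

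## 1. Introduction

This note concerns the nonlinear program

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)=0\ \ (j\in L),\qquad g_j(x)\le 0\ \ (j\in M),
$$

where $x\in\mathbb R^n$, $L=\{1,\dots,m'\}$ and $M=\{m'+1,\dots,m\}$. Since the work of Han [1], Sequential Quadratic Programming (SQP) methods for (P) have often been globalized by a line search on

$$
\Phi(x)=f(x)+r\,v(g(x)),\qquad v(y)=\sum_{j\in L}|y_j|+\sum_{j\in M}\max(0,y_j),
$$

where $g=(g_1,\dots,g_m)^T$ and $r>0$.

Such a search may reject full steps arbitrarily close to a solution, which is known as the Maratos effect. The watchdog technique [2] responds by tolerating temporary increases of $\Phi$, while the methods of [3, 4] bend the step by a second order correction. Panier and Tits [5] joined the correction to the nonmonotone search of Grippo, Lampariello and Lucidi [6], so that it is needed only in early iterations. For later remedies, with different algorithms, see [7, 8].

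He, Diao and Gao [9] refined the method of [5]. Their algorithm obtains the correction from a linear system and passes its stepsize from one iteration to the next. Their main result has four parts: global convergence, eventual unit stepsizes, two-step superlinear convergence, and eventual disappearance of the correction (Theorems 3.2 and 4.5–4.7 of [9]). The only proof we know for this algorithm is theirs. It uses a matrix lemma from [4], and it refers to [5] for the convergence of the whole sequence, for the rate, and for the final comparison of merit values.

Our aim is a simpler proof of all four parts under the same assumptions, A1–A7 below. It uses no result from these papers and rests on three points.

1. The induction over the nonmonotone window is replaced by one scalar inequality. We then trace a small stepsize back to the last rejected trial. This also supplies a step missing from Lemma 3.1 of [9], which passes from the damped step to the full step without a lower bound on the stepsize.
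2. We write $\Phi$ as the Lagrangian plus a nonnegative convex term. A single expansion then replaces the three separate error estimates of [9], and the matrix lemma is not needed.
3. The same expansion, applied to the preceding iteration, shows that the correction disappears. No growth estimate for $\Phi$ around the solution is required.

Several ingredients are classical. The descent estimate in Lemma 2.1 goes back to [1]. Propagating smallness backwards through the window is the idea of [6], and a related estimate for proximal gradient methods appears in [10, Proposition 5.1]. Our treatment of the stepsize resembles the usual treatment of a trust region radius. Lemma 4.1 combines the linearization behind the theorem of Boggs, Tolle and Wang [11] with an argument of Ostrowski's type. The observation that two consecutive SQP steps overcome the Maratos effect underlies [2].

Section 2 recalls the algorithm. Section 3 treats global convergence, and Section 4 the local behavior. Section 5 records two extensions.

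## 2. Algorithm

Write $g_k=g(x_k)$, let $G_k$ be the Jacobian of $g$ at $x_k$, and put $\mathcal L(x,\lambda)=f(x)+\lambda^Tg(x)$. For a symmetric positive definite matrix $H_k$, the direction $d_k$ solves

$$
QP(x_k,H_k):\qquad \min\ \nabla f(x_k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad v(g_k+G_kd)=0 .
$$

The constraint abbreviates the linearized equalities and inequalities. With multiplier vector $\lambda^k$, the Kuhn-Tucker (K-T) conditions read

$$
\begin{gathered}
\nabla_x\mathcal L(x_k,\lambda^k)=-H_kd_k,\qquad v(g_k+G_kd_k)=0,\\
\lambda^k_j\ge0,\qquad \lambda_j^k\,(g_k+G_kd_k)_j=0\qquad(j\in M).
\end{gathered}\tag{2.1}
$$

For $d_k=0$ these are the K-T conditions of (P).

Let $I_k=L\cup\{j\in M:\lambda_j^k>0\}$. The corrected direction $\hat d_k$ is obtained from

$$
\text{(LS)}\qquad
\begin{cases}
H_k\hat d+\nabla f(x_k)+\sum_{j\in I_k}\hat\lambda_j\nabla g_j(x_k)=0,\\[2pt]
g_j(x_k)+\nabla g_j(x_k)^T\hat d=\beta_{kj}:=-g_j(x_k+d_k)+\|d_k\|^\tau\quad(j\in I_k).
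\end{cases}
$$

As in Lemma 4.4 of [9], multipliers outside $I_k$ are zero. The model, the predicted decrease and the reference value are

$$
\Psi_k(d)=f(x_k)+\nabla f(x_k)^Td+\tfrac12d^TH_kd+r\,v(g_k+G_kd),
$$

$$
p_k(\alpha)=\Phi(x_k)-\Psi_k(\alpha d_k),\qquad \Phi_k=\max_{0\le i\le\min(k,3)}\Phi(x_{k-i}).
$$

**Algorithm A** [9]. Fix $r>0$, $0<\mu_2<\mu_1<1$ and $\tau>2$. Start from $x_0$, $H_0$, $\bar\alpha_0=1$ and $k=0$.

*Step 1.* Compute $d_k$ and $\lambda^k$, and stop if $d_k=0$. Put $\alpha=\bar\alpha_k$.

*Step 2.* Evaluate $\rho^{(1)}=[\Phi_k-\Phi(x_k+\alpha d_k)]/p_k(\alpha)$.

*Step 3.* If $\rho^{(1)}\ge\mu_1$, put $\alpha_k=\alpha$, $x_{k+1}=x_k+\alpha d_k$, $\bar\alpha_{k+1}=\min(1,2\alpha)$, and go to Step 6. Otherwise we say that Step 3 *rejects* $\alpha$.

*Step 4.* Obtain $\hat d_k$ from (LS). Use $\hat d_k=d_k$ instead if (LS) is unsolvable or $\|\hat d_k-d_k\|>\|d_k\|$. Evaluate $\rho^{(2)}=[\Phi_k-\Phi(y)]/p_k(\alpha)$ at $y=x_k+\alpha d_k+\alpha^2(\hat d_k-d_k)$.

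*Step 5.* If $\rho^{(2)}<\mu_2$, halve $\alpha$ and go to Step 2. Otherwise put $\alpha_k=\alpha$ and $x_{k+1}=y$. Put $\bar\alpha_{k+1}=\min(1,2\alpha)$ if $\rho^{(2)}\ge\mu_1$, and $\bar\alpha_{k+1}=\alpha$ if not.

*Step 6.* Choose a symmetric positive definite $H_{k+1}$, increase $k$ by one, and go to Step 1.

All stepsizes are powers of $1/2$, so $\min(1,2\alpha)$ is exactly the doubling rule of [9]. We assume throughout:

**A1.** The functions $f$ and $g$ are continuously differentiable.

**A2.** Every subproblem $QP(x_k,H_k)$ is feasible.

The analysis is based on the quantities

$$
\theta_k(y)=r\,v(y)-(\lambda^k)^Ty,\qquad q_k=d_k^TH_kd_k,\qquad \Delta_k=p_k(1).
$$

**Lemma 2.1.** *Suppose that $r>\|\lambda^k\|_\infty$. Then $\theta_k\ge0$, and for all $x$ and all $\alpha\in(0,1]$,*

$$
\begin{aligned}
\Phi(x)&=\mathcal L(x,\lambda^k)+\theta_k(g(x)),\\
\Psi_k(\alpha d_k)&=\mathcal L(x_k,\lambda^k)-(\alpha-\tfrac12\alpha^2)q_k+\theta_k(g_k+\alpha G_kd_k),
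\end{aligned}\tag{2.2}
$$

$$
\Delta_k=\tfrac12q_k+\theta_k(g_k),\qquad p_k(\alpha)\ge\alpha\Delta_k .\tag{2.3}
$$

*Proof.* Each coordinate contributes a nonnegative term to $\theta_k$, since $|\lambda_j^k|<r$ and $\lambda_j^k\ge0$ on $M$. The identities (2.2) follow from the definitions and the first equation of (2.1). The other conditions in (2.1) give $\theta_k(g_k+G_kd_k)=0$. By convexity, $\theta_k(g_k+\alpha G_kd_k)\le(1-\alpha)\theta_k(g_k)$. Subtracting the two lines of (2.2), with $x=x_k$, gives (2.3). ∎

Let $\varepsilon_k(\alpha)=\Phi(x_k+\alpha d_k)-\Psi_k(\alpha d_k)$ be the model error. Since $q_k\ge0$ and $v$ is Lipschitz,

$$
\varepsilon_k(\alpha)\le|f(x_k+\alpha d_k)-f(x_k)-\alpha\nabla f(x_k)^Td_k|+r\|g(x_k+\alpha d_k)-g_k-\alpha G_kd_k\|_1 .\tag{2.4}
$$

By A1, the right side is $o(\alpha)$ as $\alpha\to0$, uniformly for $x_k$ and $d_k$ in bounded sets.

**Lemma 2.2.** *If $r>\|\lambda^k\|_\infty$ and Step 3 rejects $\alpha$, then $(1-\mu_1)\Delta_k<\varepsilon_k(\alpha)/\alpha$. In particular, the search in iteration $k$ is finite.*

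*Proof.* Rejection gives $p_k(\alpha)-\varepsilon_k(\alpha)\le\Phi_k-\Phi(x_k+\alpha d_k)<\mu_1p_k(\alpha)$, and (2.3) yields the inequality. Since $\Delta_k>0$ when $d_k\ne0$, (2.4) shows that small $\alpha$ are not rejected. ∎

## 3. Global Convergence

The remaining global assumptions of [9] are as follows.

**A3.** For some $\kappa>0$, we have $\kappa^{-1}\|z\|^2\le z^TH_kz\le\kappa\|z\|^2$ for all $k$ and $z$.

**A4.** $r>\sup_k\|\lambda^k\|_\infty$.

**A5.** The sequences $\{x_k\}$ and $\{d_k\}$ are bounded.

By (2.3), A3 and the safeguard in Step 4,

$$
\|d_k\|^2\le2\kappa\Delta_k,\qquad \|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|.\tag{3.1}
$$

**Lemma 3.1.** *Under A1–A5, if the algorithm does not stop, then $\alpha_kd_k\to0$.*

*Proof.* Put $\delta_k=\Phi_k-\Phi(x_{k+1})$. Both acceptance tests imply

$$
\delta_k\ge\mu_2\alpha_k\Delta_k\ge\frac{\mu_2}{2\kappa}\|\alpha_kd_k\|^2 .
$$

Thus the bounded sequence $\{\Phi_k\}$ is nonincreasing and converges. Since $\Phi$ is Lipschitz on bounded sets, (3.1) gives $|\Phi(x_{k+1})-\Phi(x_k)|\le C\sqrt{\delta_k}$ for some constant $C$. Hence

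$$
\delta_k=(\Phi_k-\Phi_{k+1})+\delta_{k+1}+\Phi(x_{k+2})-\Phi(x_{k+1})\le o(1)+\delta_{k+1}+C\sqrt{\delta_{k+1}} .\tag{3.2}
$$

For each $k$ there is an $i\in\{k,\dots,k+3\}$ with $\Phi(x_{i+1})=\Phi_{k+4}$, and then $\delta_i\le\Phi_k-\Phi_{k+4}\to0$. At most three applications of (3.2) lead from $i$ back to $k$. So $\delta_k\to0$. ∎

**Theorem 3.2.** *Under A1–A5, either Algorithm A stops at a K-T point of (P), or $d_k\to0$ and every limit point of $\{x_k\}$ is a K-T point of (P).*

*Proof.* The finite case is (2.1). In the infinite case, the multipliers are bounded, so passing to the limit in (2.1) shows:

$(*)$ *if $x_j\to\bar x$ and $d_j\to0$ along some sequence of indices, then $\bar x$ is a K-T point.*

It therefore suffices to prove that $d_k\to0$. If this fails, then $(x_k,d_k,\lambda^k,H_k)\to(\bar x,\bar d,\bar\lambda,\bar H)$ with $\bar d\ne0$ along a subsequence $K$. By (2.1), $\bar d$ is the unique solution of the strictly convex problem $QP(\bar x,\bar H)$. So $0$ does not solve that problem, and $\bar x$ is not a K-T point. By Lemma 3.1, $\alpha_k\to0$ along $K$.

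For $k\in K$ with $\alpha_k<1$, let $j=j(k)\le k$ be the last iteration in which Step 3 rejected a stepsize. It exists, since otherwise $\alpha_k=1$. Iterations $j+1,\dots,k$ accept their first trial in Step 3. Hence $\alpha_j\le\dots\le\alpha_k<1$, and $\alpha_{i+1}=2\alpha_i$ for $j<i<k$. It follows that

$$
\alpha_j+\dots+\alpha_k\le2\alpha_k\to0,
$$

so $x_j\to\bar x$ by (3.1) and A5.

The last stepsize rejected by Step 3 in iteration $j$ is $\alpha_j$ or $2\alpha_j$, and so it tends to zero. Lemma 2.2 and (2.4) give $\Delta_j\to0$, and thus $d_j\to0$. By $(*)$, $\bar x$ is a K-T point, a contradiction. ∎

## 4. Superlinear Convergence

From now on the algorithm does not stop, A2–A5 hold, and we add the following assumptions of [9].

**A1′.** The functions $f$ and $g$ are twice continuously differentiable.

**A6.** Some limit point $x^*$, with multiplier vector $\lambda^*$ and active set $I=\{j:g_j(x^*)=0\}$, has these properties:

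- the gradients $\nabla g_j(x^*)$, $j\in I$, are linearly independent;
- $\lambda_j^*>0$ for $j\in I\cap M$;
- $W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on the subspace orthogonal to these gradients.

Put $e_k=x_k-x^*$, $c=(g_j)_{j\in I}$ and $c_k=c(x_k)$. Let $N_k$ have the columns $\nabla g_j(x_k)$, $j\in I$. For $x_k$ near $x^*$, let $P_k$ be the orthogonal projector onto the kernel of $N_k^T$. Define $N_*$ and $P_*$ in the same way at $x^*$.

**Lemma 4.1.** *We have $x_k\to x^*$ and $\lambda^k\to\lambda^*$. For large $k$,*

$$
I_k=I,\qquad c_k+N_k^Td_k=0,\tag{4.1}
$$

$$
e_k+d_k=O(\|P_k(H_k-W)d_k\|)+o(\|e_k\|),\qquad e_k=O(\|d_k\|).\tag{4.2}
$$

*Proof.* First consider any subsequence along which $x_k\to x^*$. Since $d_k\to0$, complementarity gives $\lambda_j^k=0$ for $j\notin I$ and large $k$. Then (2.1) and linear independence give $\lambda^k\to\lambda^*$, and strict complementarity gives (4.1).

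By Taylor's formula, $\nabla_x\mathcal L(x_k,\lambda^*)=We_k+o(\|e_k\|)$ and $c_k=N_k^Te_k+o(\|e_k\|)$. The first of these vectors differs from $\nabla_x\mathcal L(x_k,\lambda^k)=-H_kd_k$ by a combination of the columns of $N_k$, which $P_k$ annihilates. Hence

$$
P_kW(e_k+d_k)=P_k(W-H_k)d_k+o(\|e_k\|),\qquad N_k^T(e_k+d_k)=o(\|e_k\|).
$$

The maps $z\mapsto(P_kWz,N_k^Tz)$ converge to $z\mapsto(P_*Wz,N_*^Tz)$. The limit is injective, because a vector $z$ in its kernel satisfies $z=P_*z$ and $z^TWz=0$. This proves the first estimate in (4.2) along the subsequence. The second follows from it, since $H_k$ is bounded.

Suppose that the whole sequence does not converge to $x^*$. Then, for each large integer $\nu$, it leaves the ball of radius $1/\nu$ about $x^*$ infinitely often. As $d_k\to0$, we can choose increasing indices $k=k(\nu)$ with

$$
\|e_k\|\le1/\nu<\|e_{k+1}\|,\qquad \|d_k\|\le1/\nu^2 .
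$$

Along these indices, (3.1) and (4.2) give $\|e_{k+1}\|\le\|e_k\|+2\|d_k\|=O(1/\nu^2)$, a contradiction. ∎

Let $k$ be large and let $y,y'$ be near $g(x^*)$. Inactive indices then contribute nothing to $\theta_k$. By A4 and strict complementarity, an active index contributes at least $\xi|y_j|$, with $\xi>0$ independent of $k$. Therefore

$$
\xi\|y_I\|_1\le\theta_k(y)\le2r\|y_I\|_1,\qquad|\theta_k(y)-\theta_k(y')|\le2r\|y_I-y'_I\|_1 .\tag{4.3}
$$

Together with (2.3), this gives

$$
\|d_k\|^2+\|c_k\|=O(\Delta_k).\tag{4.4}
$$

The last assumption of [9], in force for the rest of this section, is

**A7.** $\|P_k(H_k-W)d_k\|=o(\|d_k\|)$.

The next lemma says that, near the SQP step, only the term $\theta_k$ can make $\Phi$ differ appreciably from its model.

**Lemma 4.2.** *Let $t_k\in(0,1]$ and $y_k=x_k+t_kd_k+O(t_k\|d_k\|^2)$. Then*

$$
\Phi(y_k)-\Psi_k(t_kd_k)=\theta_k(g(y_k))-\theta_k(g_k+t_kG_kd_k)+o(t_k\Delta_k).
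$$

*Proof.* Since $\nabla_x\mathcal L(x_k,\lambda^k)=-H_kd_k$, Taylor's formula gives

$$
\mathcal L(y_k,\lambda^k)=\mathcal L(x_k,\lambda^k)-t_kq_k+\tfrac12t_k^2\,d_k^TWd_k+o(t_k\|d_k\|^2).
$$

In view of (2.2) and (4.4), it remains to show that $d_k^T(W-H_k)d_k=o(\Delta_k)$. By (4.1),

$$
d_k=P_kd_k-N_k(N_k^TN_k)^{-1}c_k=P_kd_k+O(\|c_k\|).\tag{4.5}
$$

So A7 and (4.4) give $d_k^T(W-H_k)d_k=o(\|d_k\|^2)+O(\|c_k\|\,\|d_k\|)=o(\Delta_k)$. ∎

**Theorem 4.3.** *Under A1′ and A2–A7, $\bar\alpha_k=\alpha_k=1$ and $x_{k+1}=x_k+d_k+O(\|d_k\|^2)$ for all large $k$.*

*Proof.* Let $b_k=(\tfrac12d_k^T\nabla^2g_j(x^*)d_k)_{j\in I}$. By (4.1) and $\tau>2$, the vector $\beta_k=(\beta_{kj})_{j\in I}$ equals $-b_k+o(\|d_k\|^2)$. Subtracting (2.1) and (4.1) from (LS) shows that (LS) has a unique solution, with

$$
u_k:=\hat d_k-d_k=H_k^{-1}N_k(N_k^TH_k^{-1}N_k)^{-1}\beta_k=O(\|d_k\|^2).
$$

So the safeguard in Step 4 is eventually inactive.

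Take $t_k=\bar\alpha_k$ and $y_k=x_k+t_kd_k+t_k^2u_k$. Since $N_k^Tu_k=\beta_k$,

$$
c(y_k)-(c_k+t_kN_k^Td_k)=t_k^2(\beta_k+b_k)+o(t_k^2\|d_k\|^2)=o(t_k\Delta_k).
$$

Lemma 4.2 and (4.3) now give $\Phi(y_k)-\Psi_k(t_kd_k)=o(t_k\Delta_k)$. As $p_k(t_k)\ge t_k\Delta_k$,

$$
\frac{\Phi_k-\Phi(y_k)}{p_k(t_k)}\ge\frac{\Phi(x_k)-\Phi(y_k)}{p_k(t_k)}\longrightarrow1 .
$$

Thus, for large $k$, the first trial stepsize is accepted in Step 3 or Step 5 with a ratio of at least $\mu_1$. Hence $\alpha_k=\bar\alpha_k$ and $\bar\alpha_{k+1}=\min(1,2\bar\alpha_k)$, so the stepsize reaches $1$ and stays there. From then on, $x_{k+1}$ is $x_k+d_k$ or $x_k+d_k+u_k$. ∎

**Theorem 4.4.** *Under A1′ and A2–A7,*

$$
\|x_{k+1}-x^*\|=o(\|x_k-x^*\|),\qquad \|d_{k+1}\|=o(\|d_k\|).
$$

*In particular, $\|x_{k+2}-x^*\|/\|x_k-x^*\|\to0$ and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|)$.*

*Proof.* By (4.2) and A7, $e_k+d_k=o(\|d_k\|)$, so $\|e_k\|/\|d_k\|\to1$. By Theorem 4.3, $e_{k+1}=e_k+d_k+O(\|d_k\|^2)=o(\|d_k\|)$. Both estimates follow. ∎

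**Theorem 4.5.** *Under A1′ and A2–A7, Step 3 accepts $x_{k+1}=x_k+d_k$ for all large $k$. Hence only finitely many corrections are computed.*

*Proof.* Put $\gamma_k=\Phi_k-\Phi(x_k)$, so that $\gamma_k\ge0$ and $\gamma_k\ge\Phi(x_{k-1})-\Phi(x_k)$. By Theorem 4.3, Lemma 4.2 applies to iteration $k-1$ with stepsize $1$ and point $x_k$. Its last $\theta$-term vanishes, and $\Psi_{k-1}(d_{k-1})=\Phi(x_{k-1})-\Delta_{k-1}$. So, by (4.3),

$$
(1+o(1))\,\Delta_{k-1}=\Phi(x_{k-1})-\Phi(x_k)+\theta_{k-1}(g_k)\le\gamma_k+2r\|c_k\|_1 .
$$

By (4.4), this means $\Delta_{k-1}=O(\gamma_k+\Delta_k)$. Now (2.4), Theorem 4.4 and (3.1) give

$$
\varepsilon_k(1)\le O(\|d_k\|^2)=o(\Delta_{k-1})=o(\gamma_k+\Delta_k).
$$

Therefore, for large $k$,

$$
\Phi_k-\Phi(x_k+d_k)=\gamma_k+\Delta_k-\varepsilon_k(1)\ge\mu_1(\gamma_k+\Delta_k)\ge\mu_1\Delta_k .
$$

This is the test of Step 3 at the first trial stepsize $\bar\alpha_k=1$. ∎

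## 5. Concluding Remarks

**Length of the window.** All the results remain true if $\Phi_k$ is the maximum of the last $w$ merit values, for any fixed $w\ge2$. In Lemma 3.1, one applies (3.2) at most $w-1$ times. Elsewhere we used only $\Phi_k\ge\max(\Phi(x_k),\Phi(x_{k-1}))$.

**The two-sided condition.** Suppose that A7 is replaced by Powell's condition [12], $\|P_k(H_k-W)P_kd_k\|=o(\|d_k\|)$. Then Theorems 4.3 and 4.5, and the last sentence of Theorem 4.4, remain true.

Indeed, (4.5) gives $P_k(H_k-W)d_k=o(\|d_k\|)+O(\|c_k\|)$, which suffices for Lemma 4.2 and hence for Theorem 4.3. Since $c_k=O(\|e_k\|)$, (4.2) then yields

$$
d_k=O(\|e_k\|),\qquad e_{k+1}=O(\|c_k\|)+o(\|d_k\|)=O(\|e_k\|).
$$

Unit steps and (4.1) give $c_{k+1}=O(\|d_k\|^2)$, so $e_{k+2}=o(\|e_k\|)$. Finally, by (4.4),

$$
\|d_{k+1}\|^2=O(\|c_k\|^2)+o(\|d_k\|^2)=o(\Delta_k).
$$

This is the only consequence of Theorem 4.4 that the proof of Theorem 4.5 uses.

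## References

[1] S.-P. Han, A globally convergent method for nonlinear programming, *J. Optim. Theory Appl.*, 22 (1977), 297–309.

[2] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal and H.C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, *Math. Prog. Study*, 16 (1982), 1–17.

[3] D.Q. Mayne and E. Polak, A superlinearly convergent algorithm for constrained optimization problems, *Math. Prog. Study*, 16 (1982), 45–61.

[4] M. Fukushima, A successive quadratic programming algorithm with global and superlinear convergence properties, *Math. Prog.*, 35 (1986), 253–264.

[5] E.R. Panier and A.L. Tits, Avoiding the Maratos effect by means of a nonmonotone line search, I. General constrained problems, *SIAM J. Numer. Anal.*, 28 (1991), 1183–1195.

[6] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, 23 (1986), 707–716.

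[7] N.I.M. Gould and D.P. Robinson, A second derivative SQP method: local convergence, Report RAL-TR-2009-002, Rutherford Appleton Laboratory, 2009.

[8] A.S. Berahas, R. Bollapragada and J. Shi, Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees, arXiv:2406.11144.

[9] G.P. He, B.Q. Diao and Z.Y. Gao, An SQP algorithm with nonmonotone line search for general nonlinear constrained optimization problem, *J. Comput. Math.*, 15 (1997), 179–192.

[10] X. Jia and K. Wang, Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-Łojasiewicz property, arXiv:2612.50481.

[11] P.T. Boggs, J.W. Tolle and P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, *SIAM J. Control Optim.*, 20 (1982), 161–171.

[12] M.J.D. Powell, The convergence of variable metric methods for nonlinearly constrained optimization calculations, in *Nonlinear Programming 3*, Academic Press, New York, 1978, 27–63.
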